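# Local Policies and Symmetry Breaking in Graph-Structured Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which dynamics and rewards allow agents on a network to act near-optimally while observing only bounded neighborhoods. Fix a library of stochastic kernels and rewards on finite alphabets. Consider all discounted MDPs obtained by wiring it along a graph, with nonnegative reward weights determined by the local states. We prove that local policies with shared randomness have vanishing loss per agent on all such networks of bounded degree if and only if every network built from the library has an optimal action sharing its symmetries. No weak coupling is assumed, although the radius we obtain in general is very large. When the condition fails, some bounded-degree networks with $n$ agents force a constant loss per agent up to radius $c\log n$, and for rational libraries the optimal value is NP-hard to approximate. The condition itself is undecidable. For libraries consisting of all mixtures of given deterministic rules, we determine the worst-case performance ratio of local policies with memory. It equals the worst-case ratio of symmetric plans and is approached at a polynomial rate in the radius. For a model of seeding a contagion, this ratio is $2(\sqrt2-1)$.

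## 1. Introduction

In a graph-structured Markov decision process (MDP), each node carries a state and an action, and its next state is drawn from a kernel that reads only its neighbors. Such models describe epidemics, communication networks and the spread of technologies. An optimal policy may need the whole global state, whereas a practical agent sees only a small neighborhood.

Faizal, Ozdaglar and Wainwright (2026) ask when this restriction costs little. They study the question through an influence matrix $\mathbf C$, which measures how strongly each node affects its neighbors. Strength alone cannot settle the matter. In Section 5.1 we give a logistic contagion for which local policies are near-optimal on every bounded-degree graph when the aim is to promote its spread, but fail on some graphs when the aim is to suppress it. The kernels are the same in both problems. This suggests asking for an exact criterion:

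> For which local dynamics and rewards are local policies near-optimal on every bounded-degree network, and how much do they lose otherwise?

**Our contributions.** We fix a *library* of kernels and rewards, allow arbitrary wiring and reward weights, and give the agents shared randomness. The answer depends on whether agents in symmetric positions are ever forced to act differently.

1. If they never are, then policies of bounded radius come within $\varepsilon n$ of the unregularized global optimum, from every state and at every coupling strength (Theorem 1). The optimal value functions are also close to sums of local functions.

2. If one network forces them to, both conclusions fail on some bounded-degree networks up to radius $c\log n$. For rational libraries, even centralized approximation of the optimal value is NP-hard (Theorem 2).

3. For libraries consisting of all mixtures of given deterministic rules, the worst-case ratio of local policies with memory equals that of symmetric plans (Theorem 3).

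We also prove that the criterion is undecidable. Hence no computable test on the kernels and rewards can be both necessary and sufficient.

## 2. Related Work

Qu, Wierman and Li (2022) use spatial decay to optimize within a class of local policies. Comparisons with a centralized optimum are known under entropy regularization (Zhang et al., 2023), for linear-quadratic systems (Shin et al., 2023), and for static problems with random rewards (Gamarnik et al., 2014). Chakraborty et al. (2026) develop policy-dependent decay conditions. These works give sufficient conditions. Hutchcroft, Rospuskova and Tamuz (2026) characterize the *graphs* on which one static coordination problem can be solved locally. We characterize the *dynamics and rewards* for which every graph will do.

Faizal et al. (2026) prove exponential decay for a single active agent. For many agents, they state a bound under $\sqrt\gamma\rho(\mathbf C)<1$ for policies that jointly maximize a sum of local functions. Our policies require no joint maximization. We do not use their multi-agent bound, since its Lemma 6 fails as stated for $f_\theta(x,y)=\theta(x+y)$ with $\theta,x,y\in\{\pm1\}$.

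The closest results concern static constraint satisfaction. Symmetric fractional polymorphisms characterize exactness of the basic linear programming relaxation (Kolmogorov, Thapper and Živný, 2015), and all other finite-valued languages are NP-hard (Thapper and Živný, 2016). The same relaxation governs constant-time approximation at bounded degree (Yoshida, 2011; see also Kun et al., 2012). Symmetric polymorphisms also govern anonymous distributed algorithms (Butti and Dalmau, 2021; Barto and Butti, 2022). Our rounding maps and our use of locally indistinguishable instances come from this literature, and Theorem 3 is a dynamic counterpart of Yoshida's theorem. The main new step is Lemma 3, which handles noise whose law depends on earlier actions and to which later actions adapt.

## 3. Setup

Fix finite sets $S$ and $A$ and a discount $\gamma\in(0,1)$. Write $\mathcal P(X)$ for the distributions on $X$. A *library* $\mathcal L$ is a possibly infinite collection of kernels and rewards
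$$K:S^p\times A^q\to\mathcal P(S),\qquad r:S^p\times A^q\to[0,1],$$
where $p$ and $q$ may vary. We assume that it contains a kernel and a nonzero reward. The *rational case* is that in which $\mathcal L$ is finite and all its values, as well as $\gamma$, are rational.

A *network over $\mathcal L$* has a graph on $[n]$, with $m$-hop neighborhoods $\mathbb N_i^m$. Agent $i$ is assigned a kernel $K_i$ and a reward $r_i$ from $\mathcal L$. Each state argument is wired to the state $s_j$ of some $j\in\mathbb N_i^1$. Each action argument is wired to the action $a_j$ of some $j\in\mathbb N_i^1$, or to a constant.

Agent $i$ also has a *schedule*: a variable $\theta_i$ in a finite set, updated by a deterministic map of that set, which determines a weight $w_i(\theta_i)\in[0,1]$. Its local state is $x_i=(s_i,\theta_i)$. The next states $s_i'$ are drawn independently from the kernels $K_i$, and the team earns $\sum_iw_i(\theta_i)r_i$. We use the usual discounted value functions $V^\pi$, $V^*$ and $Q^*$. The influence $\mathbf C_{ij}$ is the largest change in total variation of the law of $x_i'$ caused by changing $(x_j,a_j)$.

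Under an *$m$-hop policy*, a fresh random seed is shown to all agents at each step, and $a_i$ is a fixed function of this seed and of $x_{\mathbb N_i^m}$. The seeds carry no information about the state and can be drawn in advance. An $m$-hop policy *with memory* may also use the time, the earlier seeds, and the past states and actions in $\mathbb N_i^m$. A function is *$m$-decomposable* if it equals $\sum_iF_i$, where $F_i$ depends only on the variables in $\mathbb N_i^m$.

An *automorphism* of a network at state $x$ is a permutation of the agents that preserves the graph, kernels, rewards, wiring, schedules and local states.

**Definition.** A library is *symmetry-preserving* if every network over it, at every state, has an optimal joint action that is constant on the orbits of the automorphism group.

## 4. Main Results

### 4.1. Libraries that preserve symmetry

**Theorem 1.** *Let $\mathcal L$ be symmetry-preserving. For every $\varepsilon>0$ and $\Delta$ there is a radius $m$, depending only on $(\varepsilon,\Delta,\gamma,|A|)$, such that in every network over $\mathcal L$ of maximum degree at most $\Delta$:*

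*(a) some $m$-hop policy $\pi$ satisfies $\|V^*-V^\pi\|_\infty\le\varepsilon n$;*

*(b) each of $V^*$ and $Q^*$ is uniformly within $\varepsilon n$ of an $m$-decomposable function.*

*In the rational case, for fixed $\varepsilon$ and $\Delta$, the policy and these approximations can be evaluated in polynomial time.*

The proof is in Section A. Each agent needs to know the library, but needs to know the network only near itself. The proof bounds $m$ by a tower of exponentials whose height grows with the effective horizon. Theorem 3 gives a polynomial radius for a broad subclass.

**Proof sketch:** We use induction on the horizon. Given a local policy for the later steps, the value of the first action is a sum of local functions. A local algorithm nearly maximizes its relaxation over consistent local marginals, and the difficulty is to round those marginals. We cannot condition on the noise and invoke a static theorem, because conditioning can destroy symmetry preservation.

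Instead, we build a much larger system in which the marginals come from actual joint actions and every random transition has many copies. This system remains almost symmetric after the noise is revealed. The hypothesis then supplies a near-optimal policy that treats equivalent copies alike, and such a policy can be run on the original network.

### 4.2. Libraries that break symmetry

**Theorem 2.** *Suppose that $\mathcal L$ is not symmetry-preserving. There are $\varepsilon,c>0$, a degree bound $\Delta$, and arbitrarily large networks over $\mathcal L$ of degree at most $\Delta$ with $\rho(\mathbf C)\le1$, such that for all $m\le c\log n$:*

*(a) every $m$-hop policy, even with memory, satisfies $\|V^*-V^\pi\|_\infty\ge\varepsilon n$;*

*(b) every $m$-decomposable function $F$ satisfies $\|V^*-F\|_\infty\ge\varepsilon n$.*

*In the rational case, for suitable $\varepsilon$ and $\Delta$, it is NP-hard to approximate $V^*(x)$ within $\varepsilon n$ on networks over $\mathcal L$ of degree at most $\Delta$.*

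The proof is in Section B. The policies in part (a) may be tailored to the whole network. Note that these networks satisfy $\sqrt\gamma\rho(\mathbf C)<1$.

Theorems 1 and 2 show that three properties of a library are equivalent:

- it is symmetry-preserving;
- local policies are near-optimal at every bounded degree;
- $V^*$ is nearly decomposable at every bounded degree.

In the rational case, if $\mathrm P\ne\mathrm{NP}$, they are also equivalent to the existence of an additive polynomial-time approximation scheme for $V^*/n$ at every bounded degree.

### 4.3. The exact price of locality

Let $\mathcal L_0$ be a library whose kernels are deterministic; we call them *rules*. The library $\operatorname{mix}(\mathcal L_0)$ has the same rewards. Its kernels choose at random among finitely many rules, each with its own arguments, and apply the chosen one. This is the usual graphical construction of an interacting particle system.

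A *symmetric plan* draws all actions $a_i(t)$ independently, with laws that depend only on $t$ and on the orbit of $i$ at the initial state. Let $V^{\rm sym}(x)$ be the best value of such a plan, and set
$$\alpha=\inf\frac{V^{\rm sym}(x)}{V^*(x)}.$$
The infimum is over networks over $\mathcal L_0$ and states with $V^*(x)>0$. This definition involves neither random transitions nor a radius.

**Theorem 3.** *(a) There are $C,c>0$, depending only on $(\Delta,\gamma,|A|)$, with the following property. For each $m\ge1$, every network over $\operatorname{mix}(\mathcal L_0)$ of degree at most $\Delta$ has an $m$-hop policy with memory such that*
$$V^\pi(x)\ge\alpha V^*(x)-Cm^{-c}n\qquad\text{for all }x.$$
*If $\alpha=1$, memory is unnecessary.*

*(b) For every $\delta>0$ there are $c'>0$ and arbitrarily large bounded-degree networks over $\mathcal L_0$ with the following property. Every $m$-hop policy with memory and $m\le c'\log n$ has $V^\pi(x)\le(\alpha+\delta)V^*(x)$ at some state with $V^*(x)\ge c'n$.*

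The proof is in Section C. Together with Theorems 1 and 2, this shows that $\alpha=1$ exactly when $\mathcal L_0$ is symmetry-preserving, and that $\operatorname{mix}(\mathcal L_0)$ is then symmetry-preserving too.

## 5. Examples

The claims of this section are proved in Section D.

### 5.1. Promoting and suppressing a contagion

**Proposition 1.** *Let $S$ and $A$ be totally ordered. Suppose that every tail probability $K(\{s'\ge y\}\mid\cdot)$ is nondecreasing and supermodular. Suppose also that every reward is supermodular and nondecreasing in its state arguments. Then the library is symmetry-preserving.*

These are the complementarity conditions of Topkis (1998). For instance, take $S=\{\pm1\}$, $A=\{0,1\}$ and the following variant of the infection model of Faizal et al.:
$$K(+1\mid s,a)=\operatorname{logistic}\Big(b+\beta_0s_0+\beta\sum_{j=1}^ds_j+\beta_1a\Big).$$
Assume $d\ge2$, $\beta_0\ge0$, $\beta,\beta_1>0$ and $b+\beta_0+d\beta+\beta_1\le0$, so that the logistic function is used only where it is convex.

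With rewards $\mathbb I[s=+1]$ and $1-a$, Proposition 1 applies however large $\beta$ is. With rewards $\mathbb I[s=-1]$ and $a$, the library breaks symmetry however small $\beta$ is.

### 5.2. Seeding a contagion

Let $S=A=\{0,1\}$. Let the rules be all disjunctions of states and actions, including the empty one. Let the rewards be the convex combinations of $s$ and $1-a$. Mixtures of these rules include susceptible–infected–susceptible dynamics with arbitrary probabilities of persistence, transmission and successful seeding. The team is paid for active agents and for unused seeds.

**Proposition 2.** *For this library, $\alpha=2(\sqrt2-1)\approx0.828$.*

The constant and the rounding behind it are those of Ageev and Sviridenko (1999) for facility location. By Theorem 3, the same constant is the exact worst-case ratio of local adaptive control.

### 5.3. Undecidability

**Proposition 3.** *No algorithm decides whether a finite rational library is symmetry-preserving, even when $|A|=2$.*

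By Theorems 1 and 2, it is therefore undecidable whether local policies are near-optimal for a given library.

## 6. Discussion

For classes of graph-structured MDPs closed under rewiring and reweighting, forced symmetry breaking is the only obstruction to near-optimal local control. In the rational case, unless $\mathrm P=\mathrm{NP}$, every such class whose optimal value can be approximated efficiently by a central planner can also be controlled locally.

These statements concern whole classes. A particular network over a symmetry-breaking library may still have good local policies, and our lower bounds do not cover policies that jointly maximize a sum of local functions. Two questions remain open. Can the radius in Theorem 1 always be taken polynomial in $1/\varepsilon$? Does a formula like that of Theorem 3 hold for arbitrary stochastic libraries?

# A. Proof of Theorem 1

**Circuits.** A *circuit* $\mathcal C$ has layers $0,\dots,h-1$, each containing state nodes and action nodes. The state nodes of layer $0$ have prescribed values. Every other state node, called *random*, is drawn from a kernel of $\mathcal L$ that reads nodes of the preceding layer or constant actions. A circuit also has *terms* $\tau$. Each consists of a weight $w_\tau\ge0$ and a reward of $\mathcal L$ that reads nodes of one layer or constant actions. A node may be read any number of times.

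A controller sets the actions of each layer after seeing the states up to that layer. The action nodes of layer $0$ are the *variables*. Let $Q_{\mathcal C}(a)$ be the optimal expected weighted reward when the variables equal $a$, and let $\Gamma$ be the set of all functions $Q_{\mathcal C}$. By taking unions of circuits that share only variables, we see that $\Gamma$ is closed under nonnegative combinations. It is also closed under renaming, identifying and fixing variables.

We translate between networks and circuits in two ways.

*Unrolling* a network for $h$ steps shows that its $h$-step optimal function $Q_h(x,\cdot)$ lies in $\Gamma$. Moreover, $0\le Q^*-Q_h\le\gamma^hn/(1-\gamma)$. We write $V_h=\max_aQ_h$.

*Embedding* turns a circuit into a network with one agent for each node and each term. The schedule of a term in layer $t$ is a countdown. It gives weight $\kappa\gamma^{-t}w_\tau$ at time $t$ and zero otherwise, where $\kappa=\gamma^h/\max(1,\max_\tau w_\tau)$. All other agents have weight zero. Unspecified kernels and rewards are fixed library elements wired to the agent itself, and unspecified initial states take a fixed value. A node of layer $t$ affects the reward only through its value at time $t$. Hence $Q^*(x,a)=\kappa Q_{\mathcal C}(a)$ at the resulting initial state $x$.

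**Four lemmas.** The first two put the hypothesis into a usable form. Let $\mathcal P_k(X)$ denote the distributions on $X$ whose probabilities are multiples of $1/k$.

**Lemma 1.** *$\mathcal L$ is symmetry-preserving if and only if, whenever a group $G$ of permutations of the variables leaves $f\in\Gamma$ unchanged, $f$ has a maximizer that is constant on the orbits of $G$.*

**Lemma 2.** *Let $\mathcal L$ be symmetry-preserving. For every $k$ there is a random map $g:\mathcal P_k(A)\to A$ such that*
$$\mathbb E\,f\big(g(\mu_1),\dots,g(\mu_d)\big)\ge\mathbb E_pf\tag{1}$$
*for every $f\in\Gamma$ with $d$ variables and every $p\in\mathcal P_k(A^d)$ with marginals $\mu_1,\dots,\mu_d$.*

The next lemma dispenses with the joint distribution $p$. Let $\Pi$ be a deterministic policy for the layers $t\ge1$ of a circuit, in which each action node reads a fixed set of state nodes of its own layer. The *parents* of a node or term are the nodes it reads. Let $\operatorname{An}(v)$ consist of $v$ and its ancestors, and let $D_v$ be the set of variables in $\operatorname{An}(v)$. Let $F_\tau:A^{D_\tau}\to[0,1]$ be the expected unweighted reward of $\tau$ under $\Pi$.

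**Lemma 3.** *Let $\mathcal L$ be symmetry-preserving. Suppose that the distributions $p_\tau\in\mathcal P_k(A^{D_\tau})$ agree on overlaps. Let $\mu_u$ be their marginal at $u$, chosen arbitrarily in $\mathcal P_k(A)$ if $u$ lies in no $D_\tau$. Then*
$$\mathbb E\,Q_{\mathcal C}\big((g(\mu_u))_u\big)\ge\sum_\tau w_\tau\,\mathbb E_{p_\tau}F_\tau .$$

**Lemma 4.** *Given $(\Delta,R,\eta,|A|)$, there are $k$ and $R'$ with the following property. For any graph of degree at most $\Delta$ and any functions $F_i:A^{\mathbb N_i^R}\to[0,1]$, there are a set $I\subseteq[n]$ and distributions $p_i\in\mathcal P_k(A^{\mathbb N_i^R})$ for $i\in I$, agreeing on overlaps, such that*
$$\sum_{i\in I}\mathbb E_{p_i}F_i\ge\max_a\sum_iF_i(a)-\eta n .$$
*Moreover, each $u$ can compute, from the data within distance $R'$, an element $\mu_u\in\mathcal P_k(A)$ that is the marginal at $u$ of every $p_i$ with $i\in I$ and $u\in\mathbb N_i^R$.*

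**Completing the proof.** We show by induction on $h$ that, for every $\eta>0$, some time-dependent Markov policy of bounded radius has $h$-step value at least $V_h-\eta n$ at every state. The case $h=0$ is trivial.

Let $\Pi$ be such a policy for $h-1$ steps, with radius $m'$. Let $F_i(x,a)$ be $1-\gamma$ times the expected discounted $h$-step reward of agent $i$ when $a$ is followed by $\Pi$. It lies in $[0,1]$ and depends only on $\mathbb N_i^R$, where $R=h(m'+1)$. By the choice of $\Pi$,
$$Q_h-\eta n\le(1-\gamma)^{-1}\sum_iF_i\le Q_h.\tag{2}$$

Apply Lemma 4 to the functions $F_i(x,\cdot)$, and let agent $u$ play $g(\mu_u)$, with $g$ as the shared seed. This decision rule has radius at most $R+R'$.

To bound its value, fix the seeds of $\Pi$ so that $\sum_{i\in I}\mathbb E_{p_i}F_i$ is at least its average over the seeds. Apply Lemma 3 to the unrolled circuit, keeping only the terms of agents $i\in I$ and taking each $p_\tau$ to be a marginal of the corresponding $p_i$. The omitted terms are nonnegative, so Lemma 4 and (2) give
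$$\mathbb E\,Q_h(x,g(\mu))\ge V_h(x)-\frac{2\eta n}{1-\gamma}.\tag{3}$$
Following this decision rule by $\Pi$ loses at most a further $\eta n$. Since $\eta$ is arbitrary, the induction is complete.

Now use the decision rule in (3) at every step, with fresh seeds. The identity
$$V^*-V^\pi=\mathbb E\sum_t\gamma^t\big[V^*(x(t))-Q^*(x(t),a(t))\big]$$
bounds its loss by $(2\eta+\gamma^h)n/(1-\gamma)^2$. Taking $h$ large and $\eta$ small proves (a). Part (b) follows from (2) for $Q^*$. For $V^*$, it follows by splitting the $h$-step value of the local policy into the agents' contributions.

For fixed $\varepsilon$ and $\Delta$, each agent performs a bounded number of arithmetic operations and comparisons. The finitely many laws of the maps $g$ do not depend on the network, and can be replaced by dyadic approximations at arbitrarily small cost. This gives the computational claim. ∎

## A.1. Proof of Lemma 1

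Let $\mathcal L$ be symmetry-preserving, and let $G$ preserve $f=Q_{\mathcal C}$. Take one copy of $\mathcal C$ for each element of $G$, with the variables permuted by that element. Their union computes $|G|f$, and $G$ acts on its embedding by automorphisms. An invariant optimal action of this network restricts to an invariant maximizer of $f$.

Conversely, the automorphisms of a network at $x$ preserve $Q_h(x,\cdot)\in\Gamma$, which therefore has an invariant maximizer. Some joint action occurs as this maximizer for infinitely many $h$, and it maximizes $Q^*(x,\cdot)$. ∎

## A.2. Proof of Lemma 2

By compactness, it suffices to satisfy (1) for finitely many pairs $(f_e,p_e)$. After adding dummy variables, they share a common $d$. By the minimax theorem, it suffices to find, for any weights $\lambda_e\ge0$, one map $g$ that satisfies the weighted sum of these inequalities.

Write $p_e$ as the empirical distribution of the rows of a $k\times d$ matrix with columns $c_{e,1},\dots,c_{e,d}\in A^k$. On variables $z_{c,l}$, with $c\in A^k$ and $l\in[d]$, define
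$$F(z)=\sum_e\lambda_e\,\mathbb E_{\pi,\xi}\,f_e\big(z_{\pi c_{e,1},\,\xi(1)},\dots,z_{\pi c_{e,d},\,\xi(d)}\big).$$
Here $\pi$ and $\xi$ are uniform permutations of $[k]$ and $[d]$.

The function $F$ lies in $\Gamma$ and is invariant under both permutation groups. Setting $z_{c,l}$ to the first entry of $c$ gives it the value $\sum_e\lambda_e\mathbb E_{p_e}f_e$. By Lemma 1, it has a maximizer in which $z_{c,l}$ depends only on the empirical distribution of $c$. This dependence is the required map $g$. ∎

## A.3. Proof of Lemma 3

Delete all nodes that are not ancestors of a term; this does not change $Q_{\mathcal C}$. Fix a large integer $N$. Throughout, $o(1)$ refers to $N\to\infty$ with $\mathcal C$ fixed.

**The lifted circuit.** A *label* $c$ for a node or term $v$ consists of

- a column $c_u\in A^k$ for each $u\in D_v$, such that the $k$ rows of these columns have the empirical distribution that the $p_\tau$ prescribe on $D_v$;
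- an index $c_u\in[N]$ for each random node $u\in\operatorname{An}(v)$.

The first condition is unambiguous because the $p_\tau$ agree on overlaps. A label for $v$ restricts to a label for each ancestor of $v$.

The circuit $\mathcal U$ has a copy $(v,c)$ of $v$ for each label $c$. This copy reads $(u,c|_{\operatorname{An}(u)})$ wherever $v$ reads $u$. The weight $w_\tau$ is divided equally among the copies of $\tau$. The ancestors of any copy of $v$ form an exact replica of $\operatorname{An}(v)$. For an assignment $a$ to the variables of $\mathcal C$, let $\hat a$ give the value $a_u$ to every copy of $u$.

**A lower bound on $Q_{\mathcal U}$.** For $j\in[k]$, let $a^j$ give to $(u,c)$ the $j$th entry of $c_u$. Suppose that $a^j$ is played and every later action copy follows $\Pi$. Then the expected reward of $(\tau,c)$ is $F_\tau$ evaluated at row $j$ of $c$. Averaging over $j$ and applying (1) to $Q_{\mathcal U}\in\Gamma$, we obtain
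$$\mathbb E\,Q_{\mathcal U}\big(\widehat{g(\mu)}\big)\ge\frac1k\sum_jQ_{\mathcal U}(a^j)\ge\sum_\tau w_\tau\mathbb E_{p_\tau}F_\tau .$$
It therefore remains to prove that, for every $a$,
$$Q_{\mathcal U}(\hat a)\le Q_{\mathcal C}(a)+o(1).\tag{4}$$

**View rules.** The *view* of an action copy $(v,c)$ lists the values of its ancestor states, indexed by the corresponding nodes of $\mathcal C$. A *view rule* $\phi_t$ assigns an action to each pair consisting of an action node $v$ in layer $t$ and a view. A sequence of view rules is also a history-dependent policy for $\mathcal C$. It earns the same in $\mathcal U$ from $\hat a$ as in $\mathcal C$ from $a$, because the ancestors of each term copy evolve exactly as they do in $\mathcal C$.

Suppose that $\hat a$ is played and that $\phi_1,\dots,\phi_{t-1}$ have been chosen. Let $\sigma$ be the configuration of the states of $\mathcal U$ in layers up to $t$; it determines all earlier actions. Let $q(\sigma,b)$ be the optimal expected reward from layers $t$ onward when the actions in layer $t$ are $b$. Then $q(\sigma,\cdot)\in\Gamma$. We will find $\phi_t$ such that
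$$\mathbb E\Big[\max_bq(\sigma,b)-q(\sigma,\phi_t(\sigma))\Big]=o(1),\tag{5}$$
uniformly in the earlier view rules. Summing (5) over the layers gives (4).

**Balanced configurations.** A *family* consists of the $N$ copies of a random node whose labels differ only in that node's own index. Its members have the same parents. For each random node $u$ and input value $z$, fix nonnegative integers $n_{u,z}(y)$, $y\in S$, that sum to $N$ and lie within $1$ of $NK_u(y\mid z)$. Call $\sigma$ *balanced* if every family in layers up to $t$ has the counts prescribed for its input. Balanced configurations can be built layer by layer.

*Claim.* If $\sigma$ and $\sigma'$ are balanced, some automorphism $\psi$ of $\mathcal U$ carries $\sigma$ to $\sigma'$ and sends each copy to a copy of the same node. Suppose in addition that action copies $(v,c)$ and $(v,c')$ in layer $t$ have equal views in $\sigma$ and $\sigma'$ respectively. Then $\psi$ can be chosen to send the first to the second.

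To prove the claim, choose a permutation $\pi$ of $[k]$ that carries the rows of $c$ to those of $c'$. One exists because the two sets of rows have the same empirical distribution. If no pair is specified, take the identity.

We will also choose a permutation $\beta_{\mathfrak f}$ of $[N]$ for each family $\mathfrak f$. For any label $e$, let $\psi(e)$ apply $\pi$ to each column and replace each index $e_u$ by $\beta_{\mathfrak f}(e_u)$, where $\mathfrak f$ is the family of $(u,e|_{\operatorname{An}(u)})$. This map commutes with restriction and can be inverted layer by layer. It is therefore an automorphism of $\mathcal U$, whatever the permutations $\beta_{\mathfrak f}$ are.

We choose them in order of layer. Suppose that $\psi$ carries $\sigma$ to $\sigma'$ on all layers before that of $\mathfrak f$. It then preserves views, and hence actions, on those layers. Thus $\mathfrak f$ and its image have the same input and the same counts, so $\beta_{\mathfrak f}$ can be chosen to match their values.

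If $\mathfrak f$ contains an ancestor $(u,c|_{\operatorname{An}(u)})$ of $(v,c)$, we also require $\beta_{\mathfrak f}(c_u)=c'_u$. By the earlier choices, the image of $\mathfrak f$ contains $(u,c'|_{\operatorname{An}(u)})$. The requirement can be met because it is a single constraint and the two views agree. Beyond layer $t$, we take identities. This proves the claim.

Now fix a balanced $\sigma^0$. The automorphisms that fix $\sigma^0$ preserve $q(\sigma^0,\cdot)$. By the claim, copies of the same action node with the same view lie in one orbit. Lemma 1 then gives a view rule $\phi_t$ such that $\phi_t(\sigma^0)$ maximizes $q(\sigma^0,\cdot)$; on views that do not occur, define it arbitrarily. Applying the claim again, $\phi_t(\sigma)$ maximizes $q(\sigma,\cdot)$ for *every* balanced $\sigma$.

**The actual configuration is nearly balanced.** We couple the random $\sigma$ with a balanced $\bar\sigma$, layer by layer. If a family has the same input in both, copy its $N$ independent values from $\sigma$. Then alter as few as needed to obtain the prescribed counts, choosing uniformly among members of equal value. The expected number of alterations is at most $|S|(\sqrt N+1)$, so by exchangeability each member is altered with probability $o(1)$. If the inputs differ, fill the family in $\bar\sigma$ arbitrarily with the prescribed counts.

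A term copy has at most $|\mathcal C|$ ancestors, so with probability $1-o(1)$ none of them is altered. In that event, all its ancestors in layers up to $t$ agree in the two configurations, including the actions prescribed by $\phi_t$.

Finally, $|q(\sigma,b)-q(\bar\sigma,\bar b)|$ is at most the total weight of the terms that have an ancestor in layer $t$ where the two pairs differ. Indeed, a controller facing one pair can run an optimal policy for the other on a simulated trajectory. It uses the real draws at nodes that do not descend from a discrepancy, and private draws elsewhere. Terms that do not descend from a discrepancy earn the same reward in both trajectories.

Hence replacing $\sigma$ by $\bar\sigma$ changes the left side of (5) by $o(1)$. After this replacement it is zero, which proves (5). ∎

## A.4. Proof of Lemma 4

We use the standard bound for projected supergradient ascent. On a convex set of diameter at most $D$, with supergradients of norm at most $H$ and step size $D/(H\sqrt L)$, the average of $L$ iterates is within $DH/\sqrt L$ of the maximum.

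Fix an action $0\in A$. Introduce a coordinate $y_{T,b}\in[0,1]$ for every nonempty set $T$ contained in some $R$-ball and every $b\in(A\setminus\{0\})^T$. By inclusion–exclusion, there is a unique signed measure $p_i(y)$ on $A^{\mathbb N_i^R}$ of total mass one that gives each event $\{a_T=b\}$ the mass $y_{T,b}$. These measures agree on overlaps and are affine in $y$ with integer coefficients. Let $\nu_i(y)\ge0$ be the mass of the negative part of $p_i(y)$, and define the concave function
$$J(y)=\sum_i\big[\langle p_i(y),F_i\rangle-\Lambda\nu_i(y)\big],\qquad\Lambda>1.$$
Point masses show that $\max J\ge\mathrm{OPT}:=\max_a\sum_iF_i(a)$.

Put $\zeta=\min(\eta/5,1)$. For some $B=B(\Delta,R,|A|)$, there are at most $Bn$ coordinates and the supergradient entries are bounded by $B\Lambda$. So $L=\lceil(B^2\Lambda/\zeta)^2\rceil$ steps from $y=0$ produce $\bar y$ with $J(\bar y)\ge\mathrm{OPT}-\zeta n$. The step size does not depend on $n$, and each step moves information a distance $O(R)$. Since $\langle p_i,F_i\rangle\le1+\nu_i$, we have
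$$\sum_i\nu_i(\bar y)\le\frac{2n}{\Lambda-1},\qquad\sum_i\langle p_i(\bar y),F_i\rangle\ge\mathrm{OPT}-\zeta n .$$

Let $M$ bound the sizes $|A^{\mathbb N_i^R}|$, and let $I=\{i:\nu_i(\bar y)\le\zeta/(2M)\}$. The indices outside $I$ contribute at most $(2M/\zeta+1)\cdot2n/(\Lambda-1)$ to the second sum. Choose $\Lambda$ so that this is at most $\zeta n$.

Following Raghavendra and Steurer (2009), mix $\bar y$ with the coordinates of the uniform distribution, giving the latter weight $\zeta$. Then round each coordinate down to a multiple of $1/k$, with $k$ so large that the rounding moves each entry of each $p_i$ by at most $\zeta/(2M)$. For $i\in I$, the resulting $p_i$ is nonnegative, and $\langle p_i,F_i\rangle$ has fallen by at most $3\zeta$. The total loss is at most $5\zeta n\le\eta n$.

Agent $u$ reads $\mu_u$ from the coordinates with $T=\{u\}$, using a fixed point mass if they do not define a distribution. ∎

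# B. Proof of Theorem 2

Let $f:A^d\to[0,W]$ be invariant under a group $G$ of permutations of $[d]$. Let $\operatorname{sym}(f)$ be the maximum of $\mathbb Ef$ over product distributions whose factors are constant on the orbits of $G$.

A *host* consists of $N$ sites and $M$ blocks. Each site $v$ has variables $z_{v,1},\dots,z_{v,d}$, and each block $b$ is a tuple $(v_1,\dots,v_d)$ of sites. A *setting* assigns elements $\pi_{b,1},\dots,\pi_{b,d}\in G$ to each block, whose payoff is then
$$f_b(z)=f\big(z_{v_1,\pi_{b,1}(1)},\dots,z_{v_d,\pi_{b,d}(d)}\big).$$
Under the *null* law, the $\pi_{b,l}$ are independent and uniform. Under the *planted* law, $\pi_{b,l}=\xi_{v_l}\chi_b$, where all $\xi_v$ and $\chi_b$ are independent and uniform in $G$.

**Lemma 5.** *For every $\delta>0$ and all large $N$, there is a host with $M=\Theta(N)$ whose incidence graph has bounded degree and girth $\Omega(\log N)$, such that:*

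*(i) in every planted setting, $\max_z\sum_bf_b(z)=M\max f$;*

*(ii) under the null law, $\mathbb E\max_z\sum_bf_b(z)\le M(\operatorname{sym}(f)+\delta)$;*

*(iii) the two laws agree on any set of incidences that forms a forest.*

**Parts (a) and (b).** By Lemma 1, there are $f=Q_{\mathcal C}$ and $G$ such that no maximizer of $f$ is constant on orbits. Then $\operatorname{sym}(f)<\max f$. Otherwise, every point in the support of an optimal product law would be a maximizer, and that support contains a point constant on orbits. Apply Lemma 5 with $\delta=(\max f-\operatorname{sym}(f))/2$.

For each block and each of its $|G|^d$ settings, attach a copy of $\mathcal C$ to the indicated site variables, and embed the resulting circuit. The network has bounded degree and $n=\Theta(N)$. Its wiring is acyclic apart from loops, so $\mathbf C$ is triangular in a suitable order and $\rho(\mathbf C)\le1$.

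An initial state $x$ selects a setting by letting the countdowns of all other copies start expired. Then $Q^*(x,z)=\kappa\sum_bf_b(z)$, with $\kappa$ independent of $N$.

Under an $m$-hop policy, the payoff $f_b$ of the first joint action depends only on the seed and on the settings within distance $m+O(1)$ of $b$ in the incidence graph. For $m\le c\log n$ with $c$ small, these incidences form a forest. By (iii), $\mathbb E\sum_bf_b$ is the same under both laws. By (ii), it is at most $M(\max f-\delta)$. By (i), the policy therefore loses at least $\kappa\delta M$ at some planted state.

Similarly, an $m$-decomposable function has the same expectation under both laws, while the expectations of $V^*$ differ by at least $\kappa\delta M$. Its uniform error is thus at least $\kappa\delta M/2$.

**NP-hardness.** We use the following combination of Theorem 6 and Lemmas 1 and 3 of Thapper and Živný (2016) with Theorem 5 of Kolmogorov et al. (2015). The numbering is that of the arXiv versions, and we state the result for maximization.

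Let $\Phi$ be a finite set of rational-valued functions on powers of $A$, closed under fixing variables. An *instance* is a nonnegative rational combination of members of $\Phi$ applied to arbitrary variables. One of the following holds:

1. For every $k$, some random map $g$ satisfies (1) for all $f\in\Phi$.

2. There is $A'\subseteq A$ such that every instance has a maximizer with values in $A'$. Moreover, there are distinct $b,b'\in A'$ and functions $u$ and $e$, each obtained from an instance by maximizing auxiliary variables over $A'$, such that
$$\operatorname{argmax}_{A'}u=\{b,b'\},\qquad e(b,b')=e(b',b)>e(b,b)=e(b',b').$$

Perturb the weights of $\mathcal C$ to rational values and sum the resulting function over $G$. For a small perturbation, this gives a rational $G$-invariant $f\in\Gamma$ with no invariant maximizer. Let $\Phi$ be generated from $f$ by fixing variables. The first alternative is impossible: applying (1) to the uniform law on the orbit of a maximizer would produce an invariant maximizer.

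Given a cubic graph, consider
$$\sum_{ij\in E}e(z_i,z_j)+\Lambda\sum_iu(z_i).$$
Take the constant $\Lambda$ so large that replacing any value outside $\{b,b'\}$ by $b$ increases this sum. Its maximum is then a known quantity plus $e(b,b')-e(b,b)$ times the maximum cut.

Expanding $e$ and $u$ and embedding gives a bounded-degree network of linear size, whose optimal value is a fixed multiple of this maximum. Max-Cut on cubic graphs is APX-hard (Alimonti and Kann, 2000), and its optimum is linear in the number of vertices. The claim follows. ∎

## B.1. Proof of Lemma 5

For (i), let $a^*$ maximize $f$ and put $z_{v,u}=a^*_{\xi_v^{-1}(u)}$. Block $b$ then reads $(a^*_{\chi_b(l)})_l$, which is a maximizer. For (iii), remove the leaves of the forest one at a time. Each removed incidence contains a uniform factor that appears in no remaining one.

For (ii), start with $DN$ blocks whose sites are independent and uniform, and give them null settings. For fixed $z$, the payoffs are independent. Within a block the arguments are also independent, and argument $l$ is a uniform sample from the values $z_{v,u}$ with $u$ in the orbit of $l$. Each payoff thus has mean at most $\operatorname{sym}(f)$. Hoeffding's lemma and the maximal inequality over the $|A|^{dN}$ assignments give
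$$\mathbb E\max_z\sum_bf_b(z)\le DN\operatorname{sym}(f)+WN\sqrt{Dd\log|A|}.$$
Choose $D$ so that the last term is at most $\delta DN/4$.

Delete each block that meets a site with more than $\Delta_0$ incidences. Also delete each block that lies on a cycle of length at most $c_0\log N$, counting a repeated site as a cycle. The expected number of cycles through exactly $\ell$ blocks is at most $(Dd^2)^\ell$. So for $\Delta_0$ large, $c_0$ small and $N$ large, the expected fraction of deleted blocks is at most $\delta/(4(W+\delta))$.

Deletion cannot increase the maximum. For the remaining $M$ blocks we therefore have
$$\mathbb E\Big[\max_z\sum_bf_b(z)-M(\operatorname{sym}(f)+\delta)\Big]\le-\delta DN/2 .$$
Fix a host for which this holds in expectation over the settings alone. It satisfies (ii). Since $f\ge0$, the same inequality forces $M=\Omega(N)$. ∎

# C. Proof of Theorem 3

The total reward of a circuit over $\mathcal L_0$ is a deterministic function of *all* its action nodes. Let $\Gamma_0$ be the set of these functions, with each variable tagged by its layer. It is closed under nonnegative combinations and tag-preserving renamings. We have
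$$\alpha=\inf\frac{\operatorname{sym}(f)}{\max f},\tag{6}$$
where the infimum is over nonzero $f\in\Gamma_0$ and tag-preserving groups that leave $f$ unchanged. Indeed, symmetrizing and embedding as in Lemma 1 gives "$\le$", and unrolling with $h\to\infty$ gives "$\ge$".

**Part (b).** Choose $f$ with $\operatorname{sym}(f)\le(\alpha+\delta/2)\max f$, and apply Lemma 5 with tolerance $(\delta/2)\max f$. Build the network of Section B, with each site variable now placed in the layer given by its tag. The total reward is $\kappa\sum_bf_b$.

If the circuit has $h$ layers, each relevant action depends only on the seeds and on the initial state within distance $h(m+1)$. The comparison of the two laws therefore applies again. It gives a planted state with $V^\pi\le\kappa M(\alpha+\delta)\max f$, whereas $V^*=\kappa M\max f$ at every planted state.

**Rounding.** For all $k$ and $h$ there are random maps $g_0,\dots,g_{h-1}:\mathcal P_k(A)\to\mathcal P(A)$ with the following property. Let $f\in\Gamma_0$ have tags $t(l)<h$, and let $p\in\mathcal P_k(A^d)$ have marginals $\mu_l$. If, given the maps, the $a_l$ are independent with laws $g_{t(l)}(\mu_l)$, then
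$$\mathbb Ef(a)\ge\alpha\,\mathbb E_pf.\tag{7}$$

To see this, repeat Section A.2 with variables $z_{t,c,l}$ that also carry a tag. The tuples of maps form a compact set on which the payoffs are continuous, so the compactness and minimax steps still apply. The index $l$ keeps the arguments of each $f_e$ distinct. A product law constant on orbits is precisely a tuple of maps. By (6), one such law achieves $\alpha\max F\ge\alpha\sum_e\lambda_e\mathbb E_{p_e}f_e$.

**A local fractional plan.** Assume $\Delta\ge1$. Fix $x$ and $h$, and let $\omega$ list the rules drawn by all agents during the first $h$ steps. Given $\omega$, the discounted reward of agent $i$ at time $t<h$ is a function $f^\omega_{i,t}\in\Gamma_0$ with values in $[0,1]$. It involves only the data and actions in $\mathbb N_i^h$. Each action appears in at most $B=h(\Delta+1)^h$ of these functions.

Let $f^+(\mu)$ be the maximum of $\mathbb E_pf$ over distributions $p$ with marginals $\mu$. This function is concave. Coupling the coordinates shows that it is $1$-Lipschitz in $\ell_1$, so it has supergradients with entries in $[-1,1]$.

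A *fractional plan* specifies each $\mu_{j,t}\in\mathcal P(A)$ as a function of the rules drawn before time $t$. Its value is
$$J(\mu)=\mathbb E_\omega\sum_{i,t}(f^\omega_{i,t})^+(\mu(\omega)).$$
An optimal $h$-step policy yields a plan of point masses, so $\max J\ge V_h(x)$.

In the $L^2(\omega)$ norm, the set of plans has diameter at most $\sqrt{2nh}$. To obtain a supergradient of $J$, sum those of the terms and condition coordinate $(j,t)$ on the rules drawn before time $t$. Its norm is at most $B\sqrt{nh|A|}$. Hence $L$ projected steps from the uniform plan give a plan with
$$J(\mu)\ge V_h(x)-nhB\sqrt{2|A|/L}.$$
Projection acts separately on each $\mu_{j,t}(\omega)$, and the entries of $\omega$ are independent. By induction on the steps, $\mu_{j,t}$ depends only on $(x,\omega)$ within distance $2hL$ of $j$.

Round every $\mu_{j,t}$ to a rational grid fine enough that $J$ falls by at most $n/m$. Each maximum defining $f^+$ is then attained at a rational vertex of one of finitely many polytopes. Let $k$ be a common denominator of the grid and of all these vertices.

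**Part (a).** At time $t<h$, agent $j$ draws its action independently from $g_t(\mu_{j,t})$; afterwards it acts arbitrarily. The agents do not observe $\omega$. Instead, they sample each past rule from its conditional law given the observed transition, using a shared seed so that all obtain the same sample. This leaves the joint law of rules, states and actions unchanged, and it requires radius $2hL+1$.

Applying (7) for each $\omega$ gives
$$V^\pi(x)\ge\alpha V^*(x)-n\Big[\frac{\gamma^h}{1-\gamma}+hB\sqrt{\frac{2|A|}L}+\frac1m\Big].$$
Take $h=\lfloor\log m/(4\log(\Delta+1))\rfloor$ and $L=\lfloor(m-1)/(2h)\rfloor$. For large $m$, the bracket is $O(m^{-c})$ with
$$c=\min\Big\{\frac15,\ \frac{\log(1/\gamma)}{4\log(\Delta+1)}\Big\}.$$
Small values of $m$ are absorbed into $C$.

If $\alpha=1$, the first action of this policy satisfies $\mathbb EQ^*(x,a)\ge V^*(x)-Cm^{-c}n$ and uses no memory. Using that decision rule at every step multiplies the error bound by $1/(1-\gamma)$. ∎

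# D. Proofs for Section 5

## D.1. Proof of Proposition 1

We show by backward induction that the optimal reward-to-go $V$ of a circuit is nondecreasing and supermodular in the states of each layer.

The expectation of $V$ under a product law is a function $\hat V$ of the nodes' tail probabilities $p$. It is affine in those of each node, and by the inductive hypothesis its first and mixed second derivatives are nonnegative.

Consider raising two coordinates of the preceding layer. Interpolate the four resulting vectors $p$ bilinearly, with parameters $y,z\in[0,1]$. By assumption, $\partial_yp$, $\partial_zp$ and $\partial_y\partial_zp$ are nonnegative. Hence $\partial_y\hat V\ge0$ and
$$\partial_y\partial_z\hat V=\nabla\hat V\cdot\partial_y\partial_zp+\nabla^2\hat V[\partial_yp,\partial_zp]\ge0 .$$

After adding the current rewards, we have a function that is supermodular in states and actions and nondecreasing in states. Maximizing over the actions preserves both properties (Topkis, 1998). Thus every $f\in\Gamma$ is supermodular. Its maximizers form a lattice, whose greatest element is invariant under every symmetry of $f$. Lemma 1 now applies. ∎

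For the suppression example, let two variables $a_1,a_2$ drive two state nodes in layer $1$. Let one node in layer $2$ read both, with its other inputs independent of the variables. By strict convexity, this node equals $-1$ with probability
$$\text{const}-\lambda'(a_1+a_2)-\lambda a_1a_2,\qquad\lambda,\lambda'>0.$$
Adding the reward $(\lambda'+\lambda/2)(a_1+a_2)$ gives a symmetric function in $\Gamma$ whose only maximizers are $(1,0)$ and $(0,1)$.

## D.2. Proof of Proposition 2

Write $\alpha_0=2(\sqrt2-1)$ and use (6). For the upper bound, take
$$f=(a_1\vee a_2)+\lambda(2-a_1-a_2),\qquad\lambda=\sqrt2-1.$$
Then $\max f=1+\lambda$ and $\operatorname{sym}(f)=1+\lambda^2$, and their ratio is $\alpha_0$.

For the lower bound, every $f\in\Gamma_0$ is a nonnegative combination of constants, disjunctions and functions $1-a_l$. Let $p$ be uniform on the orbit of a maximizer, and let $\mu_l=p(a_l=1)$. Independently set $a_l=0$ with probability $\alpha_0(1-\mu_l)$. This law is constant on orbits, and each term $1-a_l$ earns exactly $\alpha_0$ times its mean under $p$.

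A disjunction of $j$ variables has mean at most $z=\min(1,\sum\mu_l)$ under $p$. Under the product law, its mean is at least $1-\alpha_0^j(1-z/j)^j$. This expression is concave in $z$ and nonnegative at $z=0$. It is therefore at least $\alpha_0z$, provided that
$$\alpha_0^j(1-1/j)^j\le1-\alpha_0=0.1715\ldots$$
For $j=1,2,3,4$, the left side equals $0$, $1-\alpha_0$, $0.168\ldots$ and $0.149\ldots$ respectively. For $j\ge5$, it is at most $\alpha_0^5/e<0.144$. ∎

## D.3. Proof of Proposition 3

Given a rational probabilistic automaton and a rational $\lambda\in(0,1)$, it is undecidable whether some word $\mathsf w$ has acceptance probability $\operatorname{acc}(\mathsf w)>\lambda$ (Paz, 1971).

Let $A=\{0,1\}$, and let $S$ consist of pairs $(z,b)$ of an automaton state and a bit. The library has three kinds of element:

- A *start* kernel reads two actions $a,a'$, draws $z$ from the initial distribution, and sets $b=\mathbb I[a\ne a']$.
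- For each letter, a kernel reads one state, advances $z$ by that letter, and keeps $b$.
- The single reward reads one state. It equals $\lambda$ if $b=0$, and $\mathbb I[z\text{ accepts}]$ if $b=1$.

In any circuit, the state read by a term lies at the end of a chain of letter kernels, which spells a word $\mathsf w$. The chain begins either at a prescribed state or at a start kernel. In the second case, the term's conditional expected reward, given the two actions and everything before them, is
$$\lambda+(\operatorname{acc}(\mathsf w)-\lambda)\,\mathbb I[a\ne a'].$$

Thus every $f\in\Gamma$ is a constant plus a nonnegative combination of such expressions. If no word has $\operatorname{acc}(\mathsf w)>\lambda$, then $f$ is supermodular and its greatest maximizer is invariant. If some word does, its expression is a symmetric function in $\Gamma$ with no invariant maximizer. By Lemma 1, the library is symmetry-preserving exactly in the first case. ∎
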